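# Dyna-Style Planning with Constant Step Sizes: How Much the Sampling Distribution Can Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Dyna evaluates a policy by applying TD(0) to transitions imagined from a linear model. Its limit is known not to depend on the distribution from which the imagined transitions start. We ask how far this independence extends to the error made along the way. We consider models of spectral norm at most one, i.i.d. starting vectors in the unit ball with nonsingular second moment, a discount $\gamma\in(0,1)$, and a constant step size $\alpha\le1$. Every such planner converges. Our main result is that its expected total squared TD error can nevertheless be exponential in the number $n$ of features, however small $\alpha$ is. For $\alpha$ below a threshold depending only on $\gamma$, the worst case from a unit initial error is of order

$$\alpha^{-1}n^{\beta}\exp\big(\Theta(\alpha^{1/\beta}n)\big),\qquad \beta=\tfrac2\pi\arcsin\gamma,$$

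with constants depending only on $\gamma$. The same exponential factor governs the worst steady-state variance under reward noise. When the dimension is unrestricted, the worst total over $T$ steps grows as a power of $T$. The exponent is $\Theta(\alpha^{1/\beta})$ for small $\alpha$, never exceeds $1/2$, and tends to $1/2$ as $\gamma\to1$. It remains positive when only unit basis vectors are sampled.

## 1 Planning from an arbitrary distribution

An agent that plans with a model can choose which situations to imagine. It may want to spend most of its computation on a few of them and visit the rest only rarely. It must also act before planning has finished, so the quality of its intermediate estimates matters as well as that of their limit.

Sutton, Szepesvári, Geramifard and Bowling (2008) showed that, with a linear model, the choice has no effect on the limit. If the model has numerical radius at most one, TD(0) planning with decreasing step sizes reaches the same solution under every bounded distribution that spans the feature space. They proved a corresponding result for residual-gradient planning. They also conjectured that small constant step sizes would suffice, since a deterministic model produces no noise that needs averaging.

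Constant step sizes do give convergence, with a threshold that is independent of the distribution. It is natural to expect a finite-time guarantee that is independent of the distribution too, and residual-gradient planning has one. In this paper we show that TD(0) planning does not, and we measure the failure with upper and lower bounds that match for small step sizes, up to constants in the exponent. The cause is the randomness in the choice of starting vectors. The expected update amplifies squared error by at most order $n^\beta$. Sampling can pass the amplified error to another group of features, where it is amplified again.

Earlier negative results on planning with linear models concern unstable expected updates (van Hasselt, Hessel & Aslanides 2019; Wan et al. 2019), whereas all of our examples converge. The theory of linear stochastic approximation gives convergence at constant step sizes, with thresholds and bounds that depend on the instance (Lakshminarayanan & Szepesvári 2017; Srikant & Ying 2019). Rates of order $1/T$ that are independent of conditioning are known for averaged least squares (Bach & Moulines 2013). The closest work is that of Kobeissi and Berthier (2026), who obtain such a rate for averaged on-policy TD(0) with small steps, and convergence for $\alpha<2/(1+\gamma)$. On-policy sampling makes the transition operator nonexpansive in the norm defined by the sampling distribution. In planning that link is absent. We know of no earlier result showing exponential amplification in this setting.

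We borrow several ideas. The second-moment equation of Section 3 is standard for least-mean-squares (e.g., Défossez & Bach 2015). The unbounded gain of the expected update is a finite-dimensional form of McIntosh's (1972) counterexample to Kato's square root problem; see also Chill and Król (2021) and, for logarithmic bounds on truncated estimates, Schwenninger (2016). Bounding a matrix through its eigenvalues by means of a Blaschke product is a known device (e.g., Davies & Simon 2006).

## 2 Notation

Fix $\gamma\in(0,1)$ and let $\beta=\frac2\pi\arcsin\gamma\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that depend only on $\gamma$, and $c$ denotes such a constant.

An *instance* consists of a model $F\in\mathbb R^{n\times n}$ with $\|F\|\le1$, a reward vector $b$, and a distribution $\mu$ on the unit ball with $C=\mathbb E[\phi\phi^\top]$ nonsingular. Its *conditioning* is $1/\lambda_{\min}(C)$. Every instance satisfies the assumptions on the model and features in Theorem 3.1 of Sutton et al. (2008).

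Let $A=I-\gamma F^\top$ and $B=A^{-1}$. The fixed point is $\theta^*=Bb$, and the error is $\tilde\theta_k=\theta_k-\theta^*$. With $\phi_k$ drawn independently from $\mu$, the planner performs

$$\theta_{k+1}=\theta_k+\alpha\delta_k\phi_k,\qquad \delta_k=b^\top\phi_k+\gamma\theta_k^\top F\phi_k-\theta_k^\top\phi_k=-\phi_k^\top A\tilde\theta_k .$$

Thus $\mathbb E\delta_k^2$ is the expected mean squared Bellman error of $\theta_k$ under $\mu$. We assume $|\tilde\theta_0|\le1$ and study two worst cases:

$$\Gamma(\alpha,n,\kappa)=\sup\ \alpha\sum_{k=0}^\infty\mathbb E\delta_k^2,\qquad \Gamma_T(\alpha)=\sup\ \alpha\sum_{k=0}^{T-1}\mathbb E\delta_k^2 .$$

The first supremum is over instances of dimension at most $n$ and conditioning at most $\kappa\in[1,\infty]$. The second is over all instances. Let $\chi_-(\alpha,\gamma)$ and $\chi_+(\alpha,\gamma)$ be the lower and upper limits of $\log\Gamma_T(\alpha)/\log T$ as $T\to\infty$.

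The matrices $B$ that arise from models, in any dimension, form the class $\mathcal B$ defined by either of the conditions

$$\|I-B^{-1}\|\le\gamma,\qquad \Big\|B-\frac{I}{1-\gamma^2}\Big\|\le\frac{\gamma}{1-\gamma^2}.$$

Both expand to $(1-\gamma^2)|Bx|^2-2x^\top Bx+|x|^2\le0$ for all $x$. We use the following consequences.

- Every $B\in\mathcal B$ satisfies $B+B^\top\succeq\frac2{1+\gamma}I$ and $\|B\|\le\frac1{1-\gamma}$. Its complex numerical range lies in the sector $|\arg z|\le\beta\pi/2$.
- The class is closed under transposition and under taking principal submatrices. It is closed under Schur complements, whose inverses are principal submatrices of $B^{-1}$.
- The class contains $I+\Omega$ whenever $\Omega$ is skew-symmetric and $\|\Omega\|\le\tan(\beta\pi/2)=\gamma/\sqrt{1-\gamma^2}$.

## 3 Theory for constant step sizes

There are two questions to ask of the iteration: whether it converges, and how much error it accumulates. Both reduce to one matrix equation.

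### 3.1 The second-moment equation

Let $Q(V)=\mathbb E[(\phi^\top V\phi)\phi\phi^\top]$ and

$$\mathcal T(V)=\mathbb E\big[(I-\alpha\phi\phi^\top A)^\top V(I-\alpha\phi\phi^\top A)\big].$$

Then $\mathbb E\delta_k^2=\tilde\theta_0^\top\mathcal T^k(A^\top CA)\tilde\theta_0$. For $\varepsilon>-1/\alpha$ put $\lambda=1/(1+\alpha\varepsilon)$ and

$$Y_\varepsilon=\alpha\sum_{k\ge0}\lambda^{k+1}\mathcal T^k(A^\top CA).$$

When the series converges, $Y_\varepsilon/\lambda-\mathcal T(Y_\varepsilon)=\alpha A^\top CA$. Expanding $\mathcal T$ shows that $Y=Y_\varepsilon$ satisfies

$$\varepsilon B^\top YB+CYB+B^\top YC=C+\alpha Q(Y).\tag{1}$$

The partial sums of the series satisfy (1) with $\preceq$ in place of equality. By definition $\Gamma=\sup\|Y_0\|$. Since $(1+1/T)^{-T}\ge1/e$, we also have

$$\Gamma_T(\alpha)\le e\,\sup\|Y_{1/(\alpha T)}\|.\tag{2}$$

Let $S_t=Ae^{-tCA}$. Along $x_t=e^{-tCA}x$, the derivative of $x_t^\top C^{-1}x_t$ is $-x_t^\top(A+A^\top)x_t$. Hence $S_t$ decays exponentially, and

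$$\int_0^\infty|S_tx|^2\,dt\asymp x^\top C^{-1}x.\tag{3}$$

For $\varepsilon\ge0$, solving (1) as a Lyapunov equation gives

$$x^\top Y_\varepsilon x=x^\top P_\varepsilon x+\alpha\int k_\varepsilon(x,y)\,(y^\top Y_\varepsilon y)\,d\mu(y),\tag{4}$$

where

$$P_\varepsilon=\int_0^\infty e^{-\varepsilon t}S_t^\top CS_t\,dt,\qquad k_\varepsilon(x,y)=\int_0^\infty e^{-\varepsilon t}(y^\top S_tx)^2\,dt.$$

The matrix $P=P_0$ measures the total squared TD error of the expected update. We call $\|P\|$ the *gain* of the pair $(B,C)$. It is defined for any $C\succ0$ and is unchanged by rescaling $C$. The matrix $P$ solves $CPB+B^\top PC=C$, and the integral formula gives a comparison principle for symmetric $H$:

$$CHB+B^\top HC\preceq C\quad\Longrightarrow\quad H\preceq P.\tag{5}$$

The Laplace transform of $S_t$ is $R(z)=(zB+C)^{-1}$. By Plancherel's theorem,

$$x^\top P_\varepsilon x=\frac1\pi\int_0^\infty|C^{1/2}R(\tfrac\varepsilon2+i\omega)x|^2d\omega,\qquad k_\varepsilon(x,y)=\frac1\pi\int_0^\infty|y^\top R(\tfrac\varepsilon2+i\omega)x|^2d\omega .$$

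For $\operatorname{Re}z\ge0$ and $z\ne0$ we have

$$\|(|z|+C)R(z)\|\lesssim1,\quad \|R(z)(|z|+C)\|\lesssim1,\quad |C^{1/2}R(z)x|^2\lesssim x^*(|z|+C)^{-1}x.\tag{6}$$

To see this, let $y=R(z)x$, so that $y^*x=z\,y^*By+y^*Cy$. The angle between the two terms is at most $(1+\beta)\pi/2<\pi$. Therefore $y^*(|z|+C)y\lesssim|y^*x|$, and Cauchy–Schwarz gives the third bound and $|z||y|\lesssim|x|$. The identity $Cy=x-zBy$ completes the first bound. The second follows by transposition.

### 3.2 Convergence

**Theorem 3.1** (Convergence for every distribution). *Let $\alpha>0$ and $\tau=\frac2{1+\gamma}-\alpha>0$. On every instance, $\theta_k\to\theta^*$ in mean square and with probability one. If the conditioning is at most $\kappa$, then*

$$\alpha\sum_{k\ge T}\mathbb E\delta_k^2\le\frac{2\sqrt\kappa}{\tau}\exp\Big(-\frac{(1-\gamma)^2\tau\,\alpha T}{2\kappa}\Big).\tag{7}$$

*Moreover $\Gamma_T(\alpha)\le e\sqrt{\alpha T/\tau}$, so that $\chi_+\le1/2$.*

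*Proof.* Let $Y\succeq0$ be a partial sum of $Y_\varepsilon$, and let $u^2=\operatorname{tr}(YCY)$. Take the trace inner product of the inequality form of (1) with $Y$. We have $\operatorname{tr}(YQ(Y))=\mathbb E(\phi^\top Y\phi)^2\le u^2$. We also have $\operatorname{tr}(CY)\le u$, because $\operatorname{tr}C\le1$. Therefore

$$\varepsilon\operatorname{tr}(YB^\top YB)+\tau u^2\le u .$$

Passing to the symmetric part of $Y^{1/2}BY^{1/2}$ gives the first of the inequalities

$$\tfrac14\operatorname{tr}Y^2\le\operatorname{tr}(YB^\top YB)\le(1-\gamma)^{-2}\operatorname{tr}Y^2\le(1-\gamma)^{-2}\kappa u^2 .$$

For $\varepsilon>0$ we obtain $\varepsilon\|Y\|^2/4\le u-\tau u^2\le1/(4\tau)$. With (2), this bounds $\Gamma_T$.

For $\varepsilon=-(1-\gamma)^2\tau/(2\kappa)$ we obtain $u\le2/\tau$, and so $\|Y\|\le2\sqrt\kappa/\tau$. This proves (7), since $\lambda\ge e^{\alpha|\varepsilon|}$. Finally, $\mathbb E\delta_k^2\ge(1-\gamma)^2\mathbb E|\tilde\theta_k|^2/\kappa$, so $\sum_k\mathbb E|\tilde\theta_k|^2<\infty$. $\square$

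The proof of convergence and of (7) uses only $A+A^\top\succeq2(1-\gamma)I$ and $B+B^\top\succeq(\alpha+\tau)I$. It therefore applies under the weaker numerical-radius hypothesis of Sutton et al., for every $\alpha<\lambda_{\min}(B+B^\top)$. This confirms their conjecture for i.i.d. sampling, with a threshold independent of $\mu$.

We will use (7) to pass from infinite to finite sums. For fixed $\eta>0$, its right side tends to zero as $\alpha T\to\infty$, uniformly over $\alpha\le1$ and $\kappa\le(\alpha T)^{1-\eta}$.

## 4 Lower bounds

We first show that sampling can multiply the gains of independent blocks. We then construct blocks with large gain.

### 4.1 Chaining blocks

The blocks in the next lemma do not interact in the model or in the expected update. They interact only through sampled vectors that touch two blocks with a random relative sign.

**Lemma 4.1** (Chaining). *Let $B_0\in\mathcal B$ and $C_0\succeq\rho I$ be $m\times m$, with $\rho>0$, $\operatorname{tr}C_0=1$ and gain at least $\Lambda$. For each $J\ge1$ there is an instance of dimension $Jm$, with finitely supported $\mu$ and conditioning at most $2(2/\rho)^J$, such that for every $\alpha\le1$,*

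$$\|Y_0\|\ge\Lambda(\alpha\Lambda/4)^{J-1}.$$

*Proof.* Let $\bar P$ be the matrix $P$ of the pair $(B_0,C_0)$, and let $u$ be its top unit eigenvector. Take $B$ to be block diagonal with $J$ copies of $B_0$. Put $q_j=\frac14(\rho/2)^{j-1}$ and define

$$M_J=q_JC_0,\qquad M_j=q_jC_0-(\operatorname{tr}M_{j+1})uu^\top\quad(j<J).$$

Downward induction gives $\frac12q_jC_0\preceq M_j\preceq q_jC_0$.

For each unit vector $x$ in an eigenbasis of $M_j$, form the two vectors that equal $x/\sqrt2$ in block $j$, equal $\pm u/\sqrt2$ in block $j-1$, and vanish elsewhere. For $j=1$, omit the second part. Give each of the two vectors a weight equal to the eigenvalue of $x$.

The cross terms cancel, so the second moment is block diagonal with blocks $q_jC_0$. The total weight is at most $2\sum_jq_j\le1$. Normalizing it to one can only improve the conditioning. It multiplies $C$ and $Q$ by a common factor, which leaves (1) unchanged at $\varepsilon=0$. We may therefore compute with the unnormalized weights, for which $\lambda_{\min}(C)\ge q_J\rho=\frac12(\rho/2)^J$.

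Let $Y_{jj}$ be the $j$th diagonal block of $Y_0$, and let $y_j=u^\top Y_{jj}u$. For the two vectors built from $x$, the values of $\phi^\top Y_0\phi$ sum to $x^\top Y_{jj}x+y_{j-1}$, where $y_0=0$. Hence

$$Q(Y_0)_{jj}\succeq\tfrac12y_{j-1}M_j\succeq\tfrac14y_{j-1}q_jC_0 .$$

The $j$th diagonal block of (1), solved as a Lyapunov equation, now gives $Y_{jj}\succeq(1+\alpha y_{j-1}/4)\bar P$. Thus $y_j\ge\Lambda(1+\alpha y_{j-1}/4)$, and the claim follows. $\square$

### 4.2 Arbitrarily small step sizes

Chaining is useful once $\Lambda>4/\alpha$. A Toeplitz matrix with a power singularity provides such a gain at every discount.

**Lemma 4.2** (A block with gain of order $m^\beta$). *For each $m\ge1$ there are $m\times m$ matrices $B_0\in\mathcal B$ and $C_0\succeq e^{-cm}I$, with $\operatorname{tr}C_0=1$ and gain at least $m^\beta/8$.*

*Proof.* Let $h(z)=(1-z)^{-\beta}=\sum_kh_kz^k$. Then $0\le h_k\le1$, and

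$$h_0+\dots+h_l=\prod_{j=1}^l(1+\beta/j)\ge(l+1)^\beta .$$

Let $U$ be the nilpotent $m\times m$ shift. Put $Z=h(U)/4$ and $H=(Z+Z^\top)/2$.

On the open unit disc, $|\arg h|\le\beta\pi/2$ and $|h|\ge1/2$. For $r<1$ and a unit vector $x$, the number $x^*h(rU)x$ is an average of values of $h$ on the circle of radius $r$. Letting $r\uparrow1$ shows that the numerical range of $Z$ lies in the sector $|\arg z|\le\beta\pi/2$, and that $H\succeq\frac18\cos(\beta\pi/2)I$. Also $\|H\|\le m/4$. Testing with the constant unit vector gives

$$\|H\|\ge\frac1{4m}\sum_{l=0}^{m-1}(l+1)^\beta\ge\frac{m^\beta}8 .$$

Set $B_0=H^{-1/2}ZH^{-1/2}$. It equals $I+\Omega$, with $\Omega$ skew-symmetric and $\|\Omega\|\le\tan(\beta\pi/2)$. Thus $B_0\in\mathcal B$.

Choose a positive diagonal $\Delta$, with consecutive entries in ratio two, such that $\Delta U\Delta^{-1}=U/2$. Then $\|\Delta Z\Delta^{-1}\|\le h(1/2)/4\le1/2$, and so $\Delta^2Z+Z^\top\Delta^2\preceq\Delta^2$. Let $C_0$ be $H^{-1/2}\Delta^2H^{-1/2}$, rescaled to have trace one. The last inequality becomes

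$$C_0HB_0+B_0^\top HC_0\preceq C_0 .$$

By (5), the gain is at least $\|H\|$. The condition number of $C_0$ is $\lesssim m4^m$, which gives the bound on its smallest eigenvalue. $\square$

**Theorem 4.3** (Exponential amplification). *For every $\alpha\in(0,1]$,*

$$\Gamma(\alpha,n,\kappa)\gtrsim D^\beta\exp(c\,\alpha^{1/\beta}D),\qquad D=\min\{n,\,1+\log\kappa\}.$$

*For $T\ge1/\alpha$, the same lower bound holds for $\Gamma_T(\alpha)$ with $D=1+\log(\alpha T)$.*

*Proof.* A chain of $J$ blocks of size $m$ from Lemma 4.2 has log-conditioning at most $c_0Jm$, for a constant $c_0$. Let $d=\lfloor\min\{n,c_0^{-1}\log\kappa\}\rfloor$. Any such chain with $Jm\le d$ is admissible.

If $d=0$, then $D\lesssim1$. The scalar instance $F=0$, $\phi=1$ suffices, as it has $Y_0=1/(2-\alpha)$. Otherwise $d\asymp D$, and we put $m=\lceil(64/\alpha)^{1/\beta}\rceil$.

If $d<m$, then $\alpha^{1/\beta}d\lesssim1$, and a single block of size $d$ suffices.

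If $d\ge m$, take $J=\lfloor d/m\rfloor$ blocks of size $m$. With $\Lambda=m^\beta/8$ we have $\alpha\Lambda/4\ge2$, so

$$\|Y_0\|\ge2^{J-1}m^\beta/8\gtrsim(Jm)^\beta2^{J/2}.$$

Since $Jm\asymp D$ and $J\asymp\alpha^{1/\beta}D$, the first claim follows.

For the second claim, apply the first with $\kappa=\sqrt{\alpha T}$ and no restriction on the dimension. When $\alpha T$ exceeds a constant, (7) shows that the steps after $T$ contribute at most $1/4$, whereas $\Gamma\ge1/2$. When $\alpha T\ge1$ is bounded, the scalar instance gives $\Gamma_T\ge(1-e^{-2})/2$. $\square$

### 4.3 Discounts near one

For $\gamma$ near one, a different block shows that the exponent $1/2$ of Theorem 3.1 cannot be lowered uniformly in $\gamma$.

**Theorem 4.4** (The square-root limit). *Let $\alpha\in(0,1]$, and let $N$ be an integer with $5200/\alpha<N\le\gamma/(3\sqrt{1-\gamma^2})$. Then*

$$\chi_-(\alpha,\gamma)\ge\frac{\log(\alpha N/5200)}{\log(8N^2)}.$$

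*Consequently, for each fixed $\alpha\in(0,1]$, both $\chi_-$ and $\chi_+$ tend to $1/2$ as $\gamma\to1$.*

*Proof.* Use one distinguished coordinate, written $\circ$, and further coordinates indexed by $k=-N,\dots,N$. With $\mathbf 1$ the all-ones vector, let

$$\Omega=\begin{pmatrix}0&-\mathbf 1^\top\\ \mathbf 1&\operatorname{diag}(ik)\end{pmatrix},\qquad B_0=I+\Omega,\qquad C_0=\begin{pmatrix}1/N&0\\0&I\end{pmatrix}.$$

Replace each pair $e_k,e_{-k}$, for $k\ge1$, by $(e_k+e_{-k})/\sqrt2$ and $i(e_k-e_{-k})/\sqrt2$. This unitary change makes $\Omega$ real and skew-symmetric, and it preserves $C_0$ and $e_\circ$. Since $\|\Omega\|\le N+\sqrt{2N+1}\le3N$, the real form of $B_0$ belongs to $\mathcal B$. We compute in the original coordinates.

Let $y=(i\omega B_0+C_0)^{-1}e_\circ$ and $u=1/\omega$. Solving the equations gives

$$y_k=\frac{-y_\circ}{1+i(k-u)},\qquad y_\circ=\frac{-iu}{1-iu/N+g(u)},\qquad g(u)=\sum_{k=-N}^N\frac1{1+i(k-u)} .$$

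Suppose $0<u\le N/2$. Then $0\le\operatorname{Re}g\le1+\pi$. The function $t/(1+t^2)$ has total variation two, so comparison with its integral over $[-N-\frac12-u,\,N+\frac12-u]$ gives $|\operatorname{Im}g|\le2+\log3$. Hence $|y_\circ|\ge u/10$. Some $k$ has $|k-u|\le1/2$, and so $|C_0^{1/2}y|^2\ge u^2/200$. The gain is therefore at least

$$\frac1\pi\int_0^{N/2}\frac{u^2}{200}\,\frac{du}{u^2}\ge\frac N{1300}.$$

After rescaling to trace one, $C_0\succeq I/(4N^2)$. Lemma 4.1 gives instances with conditioning at most $2(8N^2)^J$ and $\|Y_0\|\ge(\alpha N/5200)^J$. Choose the largest $J$ with $2(8N^2)^J\le(\alpha T)^{1-\eta}$ and apply (7). Letting $T\to\infty$ and then $\eta\to0$ proves the bound. As $\gamma\to1$ we may take $N\to\infty$. $\square$

### 4.4 Unit basis vectors

The planners implemented by Sutton et al. start from unit basis vectors. Sampling these with unequal probabilities already produces polynomial growth in $T$. The blocks must now be linked through the model, and the dimension is larger.

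**Theorem 4.5** (Sampling one feature at a time). *Let $0<\gamma'<\gamma$ and $\beta'=\frac2\pi\arcsin\gamma'$. Restrict $\mu$ to distributions on the unit basis vectors. For every $\alpha\in(0,1]$ we still have $\chi_-\ge c'\alpha^{1/\beta'}$, where $c'>0$ depends only on $\gamma$ and $\gamma'$.*

*Proof.* Constants in this proof may also depend on $\gamma'$. Take the size-$m$ block of Lemma 4.2 for the discount $\gamma'$, rotated so that $C_0$ is diagonal, with $C_0\succeq\rho I$ and $\rho=e^{-cm}$. Let $v$ be a unit vector attaining its gain. Put $A_0=B_0^{-1}$, $u=A_0v/|A_0v|$ and $\eta=\gamma-\gamma'$.

Arrange copies of the block in a tree of depth $J$. Each coordinate $l$ of a block at depth less than $J$ has its own child block. Let $u_l$ be the vector $u$ placed in that child, and set

$$A=\bigoplus A_0-\eta\sum_lu_le_l^\top .$$

The $u_l$ are orthonormal, so $\|I-A\|\le\gamma$. Choose the sampling probabilities so that $C$ equals $q_jC_0$ on each block at depth $j$, where $q_{j+1}=(m/\rho)q_j$. The log-conditioning is $\lesssim Jm$.

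Fix a coordinate $l$ at depth $j<J$, and let $y=(i\omega+CA)^{-1}e_l$. On the block containing $l$, this vector equals $(i\omega+q_jC_0A_0)^{-1}e_l$. A Neumann series gives $|\omega y_l|\ge1/2$ for $\omega\ge6q_j$.

Let $r$ be the restriction of $R(i\omega)e_l=Ay$ to the child of $l$. The rows of $(i\omega+CA)y=e_l$ belonging to that child give

$$(i\omega B_0+q_{j+1}C_0)\,r=-i\omega\eta\,y_l\,v/|A_0v| .$$

Write $C_1=q_{j+1}C_0$, and recall that $|A_0v|\le2$. Summing over the coordinates $l'$ of the child,

$$\sum_{l'}C_{l'l'}\,k_0(e_l,e_{l'})\ge\frac{\eta^2}{16\pi}\int_{6q_j}^\infty|C_1^{1/2}(i\omega B_0+C_1)^{-1}v|^2d\omega\ge\frac{\eta^2}{16}\Big(\frac{m^{\beta'}}8-O(1/m)\Big).$$

In the last step, (6) bounds the omitted integral over $[0,6q_j]$ by $O(q_j/(q_{j+1}\rho))=O(1/m)$.

Choose $m\asymp\alpha^{-1/\beta'}$ so that the right side is at least $2/\alpha$. By (4),

$$(Y_0)_{ll}\ge2/\alpha+2\min_{l'}(Y_0)_{l'l'} .$$

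Thus $\|Y_0\|\ge2^{J-1}$ for $J\ge2$. Take $J\asymp\log(\alpha T)/m$ with conditioning at most $\sqrt{\alpha T}$, and apply (7). $\square$

## 5 Matching upper bounds

We now show that Theorem 4.3 is tight for small step sizes. The plan is to bound the gain of the expected update, localize that bound in frequency, and deduce that the integral operator in (4) has norm $\lesssim p^\beta$ on a suitable $L^p$ space. We then take $p$ of order $\alpha^{-1/\beta}$.

### 5.1 The expected update

We use the theorem of Crouzeix and Palencia (2017): if $f$ is analytic near the numerical range $\mathcal W(Z)$ of a square matrix $Z$, then $\|f(Z)\|\le(1+\sqrt2)\max_{\mathcal W(Z)}|f|$.

**Lemma 5.1** (Gain bound). *If $B\in\mathcal B$ and $C\succ0$ are $m\times m$, and $C$ has condition number $\kappa_0$, then $\|P\|\lesssim\min\{m,1+\log\kappa_0\}^\beta$.*

*Proof.* By continuity we may assume that the second inequality defining $\mathcal B$ is strict. Let $Z=P^{1/2}BP^{1/2}$. Its numerical range lies in the open sector $|\arg z|<\beta\pi/2$, and $\|P\|\le2\|Z\|$.

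The equation for $P$ says that $C^{1/2}PBC^{-1/2}-I/2$ is skew-symmetric. Hence $Z$ is similar, through $C^{1/2}P^{1/2}$, to a normal matrix whose eigenvalues have real part $1/2$. These eigenvalues lie in the sector, so they are bounded. By (3), $\kappa_0^{-1}I\lesssim P\lesssim\kappa_0I$. The similarity therefore has condition number $\lesssim\kappa_0^{3/2}$.

On the sector, $\zeta=z^{1/\beta}$ has positive real part. Suppose that $h$ is analytic there, with $|h|\le1$ and $|1-h|\lesssim d/|\zeta|$. Then

$$|z(1-h(z))|\lesssim|\zeta|^\beta\min\{1,d/|\zeta|\}\le d^\beta,$$

and the cited theorem gives $\|Z-Zh(Z)\|\lesssim d^\beta$. We make two choices of $h$.

First let $h=\prod_j(\zeta-\zeta_j)/(\zeta+\bar\zeta_j)$, where the $\zeta_j$ are the images of the eigenvalues of $Z$. Each factor has modulus at most one and differs from one by at most $4|\zeta_j|/|\zeta|$. So we may take $d=m$, and $h(Z)=0$.

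Second let $h=\exp(-d/(1+\zeta))$. At the eigenvalues $|h|\le e^{-cd}$, so $\|Zh(Z)\|\lesssim\kappa_0^{3/2}e^{-cd}$. This is bounded for a suitable $d\asymp1+\log\kappa_0$. $\square$

For an open interval $\mathcal I=(\omega_-,\omega_+)$, consider the eigenvalues of $C$ that lie in $\mathcal I$. Let $d(\mathcal I)$ be one plus the smaller of their number and the logarithm of their largest ratio. If there are none, let $d(\mathcal I)=1$.

**Lemma 5.2** (Gain in a frequency window). *For real $x$ and $0\le\omega_-<\omega_+\le\infty$,*

$$\int_{\mathcal I}|C^{1/2}R(i\omega)x|^2d\omega\lesssim d(\mathcal I)^\beta|x|^2 .$$

*Also, for every instance and $0<\varepsilon\le1$, we have $\|P_\varepsilon\|\lesssim(1+\log(1/\varepsilon))^\beta$.*

*Proof.* Let $|x|=1$ and diagonalize $C$. Split the coordinates into fast ones ($f$, eigenvalues at least $\omega_+$), middle ones ($m$, eigenvalues in $\mathcal I$) and slow ones ($s$, the rest). Put $y=R(i\omega)x$. By (6),

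$$|C_f^{1/2}y_f|^2\lesssim1/\omega_+,\qquad|C_s^{1/2}y_s|^2\lesssim\omega_-/\omega^2 .$$

Both have bounded integrals over $\mathcal I$.

In the middle and slow rows of $(i\omega B+C)y=x$, move the terms containing $y_f$ and the term $C_sy_s$ to the right side. By (6), they have norm $\lesssim\omega/\omega_++\omega_-/\omega$. Eliminating $y_s$ then gives

$$(i\omega B'+C_m)y_m=x'+r(\omega),\qquad|r(\omega)|\lesssim\omega/\omega_++\omega_-/\omega .$$

Here $B'=B_{mm}-B_{ms}B_{ss}^{-1}B_{sm}\in\mathcal B$. The vector $x'=x_m-B_{ms}B_{ss}^{-1}x_s$ is bounded and independent of $\omega$. By Lemma 5.1, $x'$ contributes $\lesssim d(\mathcal I)^\beta$ to the integral of $|C_m^{1/2}y_m|^2$. By (6), $r$ contributes $\lesssim\int_{\mathcal I}|r|^2d\omega/\omega\lesssim1$.

For $P_\varepsilon$, the frequencies below $\varepsilon$ contribute $\lesssim1$ by (6). For $\omega>\varepsilon$, the resolvent identity and (6) give

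$$\|C^{1/2}(R(\tfrac\varepsilon2+i\omega)-R(i\omega))\|\lesssim\varepsilon\,\omega^{-3/2}.$$

The square of this has bounded integral. Now apply the first claim to $(\varepsilon,\infty)$, using $C\preceq I$. $\square$

### 5.2 The sampled update

Diagonalize $C$, with eigenvalues $c_1\ge\dots\ge c_n$. To obtain a bound in terms of $n$, we need a measure that discounts large gaps in the spectrum. Define

$$W_i=a\min_{l\ge i}\frac{e^{-l}}{c_l},\qquad v_i=W_ic_i,\qquad w(x)=\sum_iW_ix_i^2,\qquad d\nu=w\,d\mu,$$

where $a$ is chosen so that $W_1=1$. These weights have three properties.

1. The $W_i$ are nondecreasing, the $v_i$ are nonincreasing, and $v_n\ge\max\{c_n,e^{-n}v_1\}$.
2. For every $i$, $\sum_{l:W_l>W_i}v_l\le v_i$.
3. For $j<i$ there is an index $l\in[j,i]$ with $v_i/v_j\le(c_l/c_j)\,e^{-(i-l)}$.

The first follows from $v_i=\min\{ae^{-i},W_{i+1}c_i\}$ and $v_n=ae^{-n}$. For the second, let $l$ attain the minimum defining $W_i$. Then $W$ is constant on $[i,l]$, and $v_i\ge ae^{-l}\ge\sum_{l'>l}v_{l'}$. For the third, let $l$ attain the minimum defining $W_j$. If $l\ge i$, then $v_i/v_j=c_i/c_j$ and the index $i$ works. Otherwise use $v_j=ae^{-l}c_j/c_l$ and $v_i\le ae^{-i}$.

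Properties 1 and 2 show that the total mass of $\nu$ is $|\nu|=\sum_iv_i\le\min\{2,nv_1\}$.

**Lemma 5.3** (Feedback bound). *Let $(Kf)(x)=\int k_0(x,y)f(y)\,d\mu(y)$. For every integer $p\ge2$, the norm of $K$ on $L^p(\nu)$ is $\lesssim p^\beta$.*

*Proof.* We cut $K$ into pieces and bound each piece on $L^\infty$ and on $L^1(\nu)$.

*Windows.* Partition the frequencies from the top down, starting with $\mathcal I_1=[2,\infty)$. Given an upper endpoint $\omega_+$, let the next window be $[\omega_-,\omega_+)$, where $\omega_-$ is the largest number such that $\omega_+/\omega_-\ge e^p$ and the window contains at least $p$ eigenvalues. If fewer than $p$ eigenvalues remain, take $\omega_-=0$ and stop.

Every window either has endpoint ratio $e^p$ or has fewer than $p$ eigenvalues in its interior. Thus $d\lesssim p$ on the interior of every window.

Let $E_J$ be the spectral projection of $C$ onto $\mathcal I_J$, and let it be zero if there is no such window. Write $R=R(i\omega)$. For integers $r,s$, let $K_{r,s}$ have kernel

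$$k_{r,s}(x,y)=\frac1\pi\sum_J\int_{\mathcal I_J}|y^\top E_{J+s}RE_{J+r}x|^2d\omega .$$

Minkowski's inequality gives $\sqrt{k_0}\le\sum_{r,s}\sqrt{k_{r,s}}$. Applying it twice more, in $L^2(f\,d\mu)$ and in $L^{2p}(\nu)$ for $f\ge0$, gives

$$\|K\|^{1/2}\le\sum_{r,s}\|K_{r,s}\|^{1/2}\qquad\text{on }L^p(\nu).\tag{8}$$

*The $L^\infty$ bound.* Let $M=\max\{|s|,-r\}$. We claim that, for $|x|\le1$,

$$\int k_{r,s}(x,y)\,d\mu(y)=\frac1\pi\sum_J\int_{\mathcal I_J}|C^{1/2}E_{J+s}RE_{J+r}x|^2d\omega\lesssim p^\beta e^{-p(M-1)_+}.\tag{9}$$

Write $\mathcal I_J=[\omega_-,\omega_+)$ and $x'=E_{J+r}x$. By Lemma 5.2, the $J$th term is always $\lesssim p^\beta|x'|^2$. In three cases (6) gives a better bound on its integrand.

- If $s\ge2$, the eigenvalues selected by $E_{J+s}$ are at most $\omega_-e^{-p(s-1)}$. The integrand is $\lesssim\omega_-e^{-p(s-1)}|x'|^2/\omega^2$.
- If $s\le-2$, those eigenvalues are at least $\omega_+e^{p(|s|-1)}$. The integrand is $\lesssim e^{-p(|s|-1)}|x'|^2/\omega_+$.
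- If $r\le-2$, the integrand is $\lesssim x'^\top C^{-1}x'\le e^{-p(|r|-1)}|x'|^2/\omega_+$.

Integrating and using $\sum_J|E_{J+r}x|^2\le1$ proves (9).

*The $L^1(\nu)$ bound.* We claim that

$$\int k_{r,s}(x,y)\,d\nu(x)\lesssim p^3e^{-p(r-s-2)_+}\,w(y).\tag{10}$$

Divide the eigenvalues in each window into $\lesssim p$ consecutive groups, within which they agree up to a factor $e$. By property 1, so do the $W_i$. Let $\Pi$ and $\Pi'$ project onto groups in the windows $J+r$ and $J+s$. Let $i$ and $j$ be their first indices, and let $i'$ be the last index of the first group.

For $|x|\le1$ we have $w(x)\le W_{i'}+\sum_{l:W_l>W_{i'}}W_lx_l^2$. Property 2 then gives

$$\Big\|\int\Pi xx^\top\Pi\,d\nu(x)\Big\|\le W_{i'}c_i+v_{i'}\lesssim v_i .$$

By (6), $\|\Pi'R\Pi\|\lesssim1/(\omega+\max\{c_i,c_j\})$. Consequently

$$\int\!\!\int_0^\infty|y^\top\Pi'R\Pi x|^2d\omega\,d\nu(x)\lesssim\frac{v_i}{W_j\max\{c_i,c_j\}}\;w(\Pi'y).$$

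The fraction equals $W_i/W_j\le1$ if $i\le j$, and $v_i/v_j\le1$ if $i>j$.

If $r-s\ge3$, then $r-s-1$ complete windows separate the two groups. Take $l$ from property 3. Each separating window above $c_l$ contributes a factor at most $e^{-p}$ to $c_l/c_j$. Each one below $c_l$ contributes at least $p$ to $i-l$. At most one contains $c_l$. Thus $v_i/v_j\le e^{-p(r-s-2)}$.

Apply Cauchy–Schwarz over the $\lesssim p^2$ pairs of groups, and then sum over the groups and over $J$. This proves (10).

*Interpolation.* For $f\ge0$, Hölder's inequality gives $(K_{r,s}f)^p\le(K_{r,s}1)^{p-1}K_{r,s}(f^p)$. Integrate against $\nu$ and use (9) and (10). Since $p^{3/p}$ is bounded and $p-1\ge1$,

$$\|K_{r,s}\|\lesssim p^\beta e^{-(r-s)_+-M}\le p^\beta e^{-\max\{|r|,|s|\}} .$$

Substituting in (8) finishes the proof. $\square$

**Theorem 5.4** (Matching upper bound). *There are $\alpha_0,c>0$, depending only on $\gamma$, such that for $0<\alpha\le\alpha_0$,*

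$$\Gamma(\alpha,n,\kappa)\lesssim D^\beta\exp(c\,\alpha^{1/\beta}D),\qquad D=\min\{n,\,1+\log\kappa\}.$$

*For $T\ge1/\alpha$, the same upper bound holds for $\Gamma_T(\alpha)$ with $D=1+\log(\alpha T)$. Together with Theorem 4.3, this gives $\chi_-\asymp\chi_+\asymp\alpha^{1/\beta}$ for $\alpha\le\alpha_0$.*

*Proof.* Take $\varepsilon=0$ for the first claim and $\varepsilon=1/(\alpha T)$ for the second. By Lemmas 5.1 and 5.2, $\|P_\varepsilon\|\lesssim D^\beta$ in both cases.

In both cases we also have

$$|\nu|\,k_\varepsilon(x,y)\lesssim e^{2D}w(y)\qquad(|x|\le1).\tag{11}$$

For $\varepsilon=0$, this holds because (3), applied to $B^\top$, gives $k_0(x,y)\lesssim y^\top C^{-1}y\le w(y)/v_n$, and $|\nu|/v_n\le\min\{2\kappa,ne^n\}$. For $\varepsilon>0$, it holds because (6) gives $k_\varepsilon(x,y)\lesssim|y|^2/\varepsilon\le w(y)/\varepsilon$, and $|\nu|\le2$.

For $\alpha_0$ small enough, Lemma 5.3 provides an integer $p\ge2$ with $p\asymp\alpha^{-1/\beta}$ and $\alpha\|K\|\le1/2$ on $L^p(\nu)$. The function $f(x)=x^\top Y_\varepsilon x$ is bounded on the unit ball by Theorem 3.1. Since $k_\varepsilon\le k_0$, equation (4) gives $f\le\|P_\varepsilon\|+\alpha Kf$ there. Hence

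$$\|f\|_{L^p(\nu)}\lesssim D^\beta|\nu|^{1/p}.$$

Now apply Hölder's inequality in (4) to the measure $k_\varepsilon(x,y)\,d\mu(y)$, whose mass is $x^\top P_\varepsilon x\lesssim D^\beta$. Using (11),

$$\|Y_\varepsilon\|\lesssim D^\beta+\alpha D^{2\beta}e^{2D/p}.$$

Finally, $\alpha D^\beta\lesssim(D/p)^\beta\le e^{D/p}$. Thus $\|Y_\varepsilon\|\lesssim D^\beta e^{3D/p}$, which with (2) proves both claims. $\square$

## 6 Consequences for planning

So far the imagined rewards have been exact. If they are sampled, the amplification appears in the steady state.

**Corollary 6.1** (Amplification of reward noise). *Let $\alpha\le1$, and add independent noise of mean zero and variance $\sigma^2$ to each imagined reward. Over instances of dimension at most $n$ and conditioning at most $\kappa$,*

$$\sup\ \Big\|\lim_{k\to\infty}\mathbb E[\tilde\theta_k\tilde\theta_k^\top]\Big\|\asymp\alpha\sigma^2\,\Gamma(\alpha,n,\kappa).$$

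*With $\kappa$ unrestricted and $\alpha=\alpha_n$, the factor $\Gamma$ is polynomially bounded in $n$ if and only if $\alpha_n=O((\log n/n)^\beta)$.*

*Proof.* The limit $\Sigma$ exists by Theorem 3.1. It satisfies

$$CA\Sigma+\Sigma A^\top C=\alpha Q(A\Sigma A^\top)+\alpha\sigma^2C .$$

Thus $A\Sigma A^\top/(\alpha\sigma^2)$ solves (1) with $\varepsilon=0$ and $B^\top$ in place of $B$. That solution is unique by Theorem 3.1, so it is the matrix $Y_0$ of the instance $(F^\top,b,\mu)$. The singular values of $A$ lie in $[1-\gamma,2]$, which proves the first claim. The second follows from Theorems 4.3 and 5.4. $\square$

For example, at $\gamma=1/2$ we have $\beta=1/3$. Every step size up to one is stable, yet polynomially bounded variance over all distributions requires $\alpha=O((\log n/n)^{1/3})$.

If the number of planning steps is known in advance, the step size can be tuned to it. This removes the power of $T$, but a logarithmic penalty remains.

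**Corollary 6.2** (The best constant step size). *For $T\ge2$,*

$$\inf_{0<\alpha\le1}\ \sup\ \sum_{k<T}\mathbb E\delta_k^2\asymp(\log T)^{2\beta},$$

*where the supremum is over all instances.*

*Proof.* We may assume that $T$ is large. Theorem 5.4 with $\alpha=(\log T)^{-\beta}$ gives the upper bound.

For $\alpha\ge T^{-1/2}$, put $D=1+\log(\alpha T)\asymp\log T$ and $x=\alpha^{1/\beta}D$. Theorem 4.3 gives the lower bound $D^{2\beta}x^{-\beta}e^{cx}\gtrsim D^{2\beta}$. For smaller $\alpha$, the scalar instance already has total error $\gtrsim\sqrt T$. $\square$

Residual-gradient planning pays neither penalty. Its update is $\tilde\theta_{k+1}=\tilde\theta_k+\alpha\delta_kA^\top\phi_k$, so

$$|\tilde\theta_{k+1}|^2=|\tilde\theta_k|^2-\alpha\big(2-\alpha|A^\top\phi_k|^2\big)\delta_k^2 .$$

For $\alpha\le1/4$ this gives $\sum_k\delta_k^2\le1/\alpha$ on every trajectory. This is the classical Widrow–Hoff argument (Cesa-Bianchi, Long & Warmuth 1996; see also Li 2008). The two planners of Sutton et al. therefore share a fixed point, but only the residual-gradient planner has a total Bellman error bounded independently of the distribution and the dimension.

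## 7 Conclusion

We have determined how much an arbitrary i.i.d. sampling distribution can cost linear TD(0) planning with a nonexpansive model and a small constant step size, up to constants in the exponent. The limit is unaffected, but the expected total error, and the steady-state variance under reward noise, can be exponential in the number of features. Without a bound on the dimension, no constant step size in $(0,1]$ admits a distribution-free $O(1/k)$ bound on $\mathbb E\delta_k^2$.

The results concern second moments of the iterates themselves. They do not address averaged iterates or adaptive rules such as prioritized sweeping. The exponential examples sample some directions exponentially rarely, and for small steps Theorem 5.4 shows that this is necessary. The exact values of $\chi_-$ and $\chi_+$ at a given $\alpha$ and $\gamma$ remain open.
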